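# The Evaluation Cost of Variational Model Weights under Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transdimensional inference learns a distribution over models from evaluations of the target. Its convergence guarantee, a KL error of $\mathcal O_{\mathbb P}(t^{-1/2})$ under a Gaussian process prior, treats the model space as fixed. We determine how the cost grows when models are indexed by $p$ binary indicators. We assume black-box access, an inner-product kernel with variance proportional to $p$ and length scale proportional to $\sqrt p$, and a model posterior whose expected min-entropy is linear in $p$. For the three kernels below, we verify the last condition for variable selection and directed acyclic graph priors with fixed sparsity parameters.

The squared exponential kernel has a threshold at $\exp(\log^2p/\log\log p)$ evaluations. If the exponent is smaller by a constant factor, every adaptive method returns a distribution at total variation distance $1-o(1)$ from the posterior. If it is larger by a constant factor, a non-adaptive surrogate has vanishing KL error. The cost is $\exp\Theta(\log^2p)$ for rational quadratic kernels and $\exp\Theta(p^{1/\nu}\log p)$ for Matérn kernels with $\nu>1$. Under our assumptions, no method has a guarantee $\mathrm{poly}(p)\,t^{-a}$ with $a>0$ unless the kernel is a polynomial.

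## 1 Introduction

Bayesian variable selection and structure learning lead to posteriors over pairs $(m,\theta_m)$, where $m$ is a model and the dimension of $\theta_m$ depends on $m$. Davies, Mackinlay, Oliveira and Sisson [1] approximate such posteriors by a density $q_\psi(m)q_\phi(\theta_m\mid m)$, a method they call variational transdimensional inference (VTI). One normalizing flow supplies all the conditional densities. The model weights $q_\psi$ are learned from evaluations at sampled models.

This article concerns the number of evaluations that the weights require. Let $\mathcal M=\{-1,1\}^p$ and let $\pi_0$ be a model prior, possibly supported on a subset of $\mathcal M$. For $f:\mathcal M\to\mathbb R$, write

$$F(f)=\log\sum_m\pi_0(m)e^{f(m)},\qquad \pi_f(m)=\pi_0(m)e^{f(m)-F(f)}.$$

We hold the flow fixed and let $f(m)$ be the evidence lower bound of model $m$. Then $\pi_f$ is the optimal choice of weights. It is the model posterior when the flow is exact.

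**Background: Surrogates for model weights.** Corollary 3.1 of [1] places a Gaussian process (GP) prior on $f$. It states that weights built from an upper confidence bound have KL error $\mathcal O_{\mathbb P}(t^{-1/2})$, with a constant that depends on the model space. For large spaces the authors recommend neural samplers, and they suggest exploiting the similarity of neighbouring models. A smooth kernel expresses this similarity, so one might hope for a guarantee polynomial in $p=\log_2|\mathcal M|$.

A lower bound faces two obstacles. First, the posterior can occupy an exponentially small fraction of $\mathcal M$, and an adaptive method may spend all its evaluations there. Second, that region depends on the unknown function, and at large amplitude it has the complicated geometry of a spin glass. Lower bounds for regression under a fixed input distribution address neither obstacle.

**Contributions.** We prove a lower bound for all adaptive methods, all inner-product kernels and all model priors, which uses only the expected min-entropy of the posterior (Section 3.1). A standard surrogate gives a complementary upper bound (Section 3.2). When the kernel variance and the min-entropy are linear in $p$, the two bounds give the costs stated in the abstract. For a uniform prior and variance $o(p)$, they give the optimal KL error with its leading constant, at budgets between consecutive powers of $p$ (Section 3.3). Section 5 applies the results to the two kinds of model space studied in [1].

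## 2 Formulating the cost of a model weights distribution

**Assumption 2.1.** The function $f$ is a centred GP with covariance

$$\kappa(m,m')=s^2\,\mathbb E\big[(m\cdot m'/p)^D\big],$$

where $s>0$ and $D$ is a random non-negative integer.

The law of $D$ describes how the variance is divided among orders of interaction. For $0<b\le1$, define

$$\tau_b(k)=\mathbb P[\mathrm{Bin}(D,b)\ge k],\qquad \tau(k)=\tau_1(k)=\mathbb P[D\ge k].$$

The usual radial kernels have this form. They are mixtures $s^2\,\mathbb E\exp(-\gamma\|m-m'\|^2/2p)$ over a random $\gamma>0$, which corresponds to $D\mid\gamma\sim\mathrm{Poisson}(\gamma)$. The table lists three of them, with length scale $l\sqrt p$ and $G_a\sim\mathrm{Gamma}(a,1)$. The tails are derived in Appendix C.2.

| Kernel | $\gamma$ | $\tau_b(k)$ for fixed $b$, as $k\to\infty$ |
|---|---|---|
| Squared exponential | $1/l^2$ | $\exp(-k\log k+O(k))$ |
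| Rational quadratic, shape $a$ | $G_a/(al^2)$ | $\exp(-\Theta(k))$ |
| Matérn, smoothness $\nu$ | $\nu/(l^2G_\nu)$ | $\Theta(k^{-\nu})$ |

All three have $\mathbb ED<\infty$, provided $\nu>1$ in the last case.

**Definition 2.1.** A *$t$-query method* knows $\pi_0$ and $\kappa$. It chooses $t$ models, adaptively and possibly at random, and observes $f$ at each with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. It then returns a distribution $q$ on $\mathcal M$. Define

$$\mathcal R(t)=\inf\,\mathbb E\,D_{\rm KL}(q\,\|\,\pi_f),$$

with the infimum over $t$-query methods. Let $T$ be the least $t$ for which some method achieves $\mathbb E\,\mathrm{TV}(q,\pi_f)\le1/2$.

Computation, memory and the variational family are unrestricted. Our lower bounds remain valid if each query returns an arbitrary linear functional of $f$ without noise.

**Remark 2.1.** Consider the unnormalized transdimensional target $\pi_0(m)e^{f(m)}\mathcal N(\theta_m;0,I)$, for which the identity flow is exact. Evaluating this target, or any of its derivatives in $\theta_m$, reveals only $f(m)$. A run of VTI with $N$ batches of size $B$ is therefore an $NB$-query method, whether its model sampler is a surrogate, categorical or neural. Marginalization decreases both KL and total variation, so our lower bounds also apply to the joint variational density.

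## 3 Bounding the cost of a model weights distribution

### 3.1 Lower bound via posterior entropy

Write $\mathrm H$ for Shannon entropy, $\mathrm H_{\rm bin}$ for binary entropy, and $\mathrm H_\infty(\pi)=-\log\max_m\pi(m)$ for min-entropy. Logarithms are natural unless a base is shown.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose $\mathbb E\,\mathrm H_\infty(\pi_f)\ge hp$ with $h>0$ and $p\ge17/h$. Define $b\in(0,1/2)$ by $\mathrm H_{\rm bin}(b)=h/8$, and put $c=hb/1000$. Let $k\ge1$ be an integer with $\tau(k)>0$, and set*

$$L=\frac h{16}\min\{p,\;s^2\tau_b(k)\}.$$

*If $1\le t\le(cp/k)^k$, every $t$-query method satisfies $\mathbb E\,D_{\rm KL}(q\|\pi_f)\ge L$ and*

$$\mathbb E\big[1-\mathrm{TV}(q,\pi_f)\big]\le\exp\Big(-\frac{h^2p^2}{128s^2}\Big)+3\exp\Big(-\frac{L^2}{32s^2\tau(k)}\Big).\tag{1}$$

The proof has three steps (Appendices A and B).

1. However the queries are placed, at most $4e^{hp/4}$ models have predictive variance below $s^2\tau_b(k)/2$.
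2. Any accurate approximation has too much entropy to concentrate on those models. Applying this along a Gaussian interpolation turns the remaining variance into KL error.
3. The posterior favours models whose unobserved residual is large, while $q$ is chosen without seeing the residual. This separates the two distributions.

The entropy condition holds for product priors whenever $s^2\mathbb ED=O(p)$, with no smallness requirement on the amplitude.

**Proposition 3.2.** *Let Assumption 2.1 hold. Suppose that under $\pi_0$, $r$ coordinates are independent with log-odds at most $B$ in absolute value, and the other coordinates are fixed. Then*

$$\mathbb E\,\mathrm H_\infty(\pi_f)\ge\frac r4\exp\big(-2-2B-16s^2\,\mathbb ED/p\big).$$

### 3.2 Upper bound via surrogate

Choose each model to maximize the current predictive variance, and return $\pi_\mu$, where $\mu$ is the final GP mean. This design does not depend on the observed values. A standard information gain argument [10, 11] gives the following bound.

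**Proposition 3.3.** *Let Assumption 2.1 hold. For $k\ge1$, let $n_k=\sum_{j<k}\binom pj$. Take $\omega>0$ with $\omega\ge\sigma$, and put $u=ts^2/(\omega^2n_k)$. Then, for every model prior,*

$$\mathcal R(t)\le\frac{s^2}2\Big(1+\frac{s^2}{\omega^2}\Big)\Big(\tau(k)+\frac{\log(1+u)}u\Big).$$

### 3.3 Matching the bounds

**Assumption 3.1.** As $p\to\infty$, the law of $D$ is fixed, $s^2=\zeta p$ for a fixed $\zeta>0$, and $\sigma$ is at most polynomial in $p$. For some fixed $h>0$ and all large $p$, $\mathbb E\,\mathrm H_\infty(\pi_f)\ge hp$.

Under this scaling, the difference of $f$ between adjacent models has variance tending to $4\zeta\,\mathbb ED$. When that is finite, each indicator has a log Bayes factor of order one.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold.*

*(a) For the squared exponential kernel, suppose $\log t=(\alpha+o(1))\log^2p/\log\log p$ with $\alpha>0$ fixed. Then*

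$$\mathcal R(t)=p^{1-\alpha+o(1)}.$$

*If $\alpha<1$, every $t$-query method has $\mathbb E[1-\mathrm{TV}(q,\pi_f)]\le\exp(-p^{1-\alpha-o(1)})$. In particular,*

$$\log T=(1+o(1))\frac{\log^2p}{\log\log p}.$$

*(b) For a rational quadratic kernel, $\log T=\Theta(\log^2p)$.*

*(c) For a Matérn kernel with $\nu>1$, $\log T=\Theta(p^{1/\nu}\log p)$.*

*(d) If $D$ is unbounded and $t$ is at most polynomial in $p$, then $\mathcal R(t)=\Omega(p)$ and every $t$-query method has $\mathbb E[1-\mathrm{TV}(q,\pi_f)]\le e^{-\Omega(p)}$. If instead the largest value of $D$ is $k_0\ge1$ and $\sigma=0$, then $T=\Theta(p^{k_0})$.*

For unbounded $D$, part (d) excludes every guarantee of the form $\mathrm{poly}(p)\,t^{-a}$ with $a>0$, in expectation or with constant probability. Part (a) says what replaces it. On the scale of the threshold, the optimal error is $p\,t^{-(1+o(1))\log\log p/\log p}$. The leading constant in $\log T$ does not depend on $\zeta$, $l$ or $h$.

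At smaller amplitudes the bounds agree in their leading constants.

**Theorem 3.5.** *Let Assumption 2.1 hold with a fixed law for $D$. Suppose $\pi_0$ is uniform, $s^2=o(p)$ and $\sigma=O(s)$. Fix $k\ge1$ with $\tau(k)>0$. If $t/p^{k-1}\to\infty$ and $t/p^k\to0$, then*

$$\mathcal R(t)=\big(\tfrac12+o(1)\big)\,s^2\,\mathbb P[D\ge k].$$

In this regime adaptivity gains nothing to first order. Even at constant variance, no polynomial budget makes the error vanish when $D$ is unbounded.

## 4 Related work

Oliveira et al. [2] prove no-regret guarantees in KL for GP surrogates of a log posterior, and Davies et al. [1] adapt this approach to model weights. Both give upper bounds. Remark 2.1 applies equally to later variants of VTI that access the target by evaluation, such as [3].

The closest lower bounds we know for approximating a Gibbs distribution are those of Holzmüller and Bach [4]. They are worst-case rates over smoothness classes, with constants that depend on the dimension. Kernel bandit lower bounds [5], including the general bound of Ma and Scarlett [6], concern noisy optimization of a worst-case function in a reproducing kernel Hilbert space ball. Ours concern a typical GP draw, hold without noise, and track the dimension. Under Assumption 2.1, $f$ is a mixed spin glass Hamiltonian. Huang and Sellke [9] prove hardness of optimizing such Hamiltonians for stable algorithms, whereas we restrict only the number of queries.

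The steps at powers of $p$ in Theorem 3.5 are familiar from kernel regression under the uniform measure [7]. For linear problems with Gaussian priors, adaptivity is known not to help at a fixed budget [8]. Neither result covers a loss weighted by the unknown posterior.

Several of our tools are borrowed. Gaussian interpolation and integration by parts are standard in spin glass theory [12]. Bounding rank through the trace and the Frobenius norm is classical [13]. Lemma A.2 can be viewed as an approximate counterpart of rank bounds for low-degree polynomials on large subsets of the cube [14]. Lemma A.1 is in the spirit of decompositions of high-entropy distributions into well-spread pieces [15], and uses a Gaussian tilt as in stochastic localization [16].

## 5 Examples

In this section $s^2=\zeta p$, the law of $D$ is fixed with finite mean, and $\sigma$ is at most polynomial in $p$.

### 5.1 Bayesian variable selection

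Include each of $p$ predictors independently with a fixed probability in $(0,1)$. This covers the uniform model prior in [1]. Proposition 3.2 with $r=p$ verifies Assumption 3.1, so Theorem 3.4 holds for every $\zeta>0$.

Drawing one sample can be much cheaper than learning the weights. Anari et al. [17, Theorem 6] consider Hamiltonians with arbitrary linear terms and independent centred Gaussian coefficients of variance $j!\,\beta_j^2p^{1-j}$ on the multilinear monomials of degree $j\ge2$. Suppose $\sum_j\beta_j\sqrt{j^3\log j}$ is below an absolute constant and $\sum_j\beta_j\sqrt{2^jj^3\log j}$ is bounded. They show that, with high probability, Glauber dynamics mixes in $O(p\log\log(1/\min_m\pi_f(m)))$ steps.

The squared exponential kernel equals $s^2\prod_i(1-x+xm_im_i')$ with $x=(1-e^{-2\gamma/p})/2\le\gamma/p$. Hence $\beta_j^2\le\zeta\gamma^j/j!$, and their conditions hold for small $\zeta$. Also $\min_m\pi_f(m)\ge e^{-O(p)}$ with high probability. An approximate sample then costs $O(p\log p)$ evaluations, while any weights trained on a polynomial budget share only $e^{-\Omega(p)}$ expected mass with the posterior.

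### 5.2 Bayesian structure learning

Encode a directed acyclic graph on $n$ nodes by its $p=n(n-1)$ edge indicators, and let $f$ be a GP in this encoding. The prior in [1] draws a uniform node order and then independent forward edges. We take its edge penalty to be fixed.

Let $\pi_f^{(o)}$ be the posterior given the order $o$. Proposition 3.2 with $r=p/2$ gives $\mathbb E\,\mathrm H_\infty(\pi_f^{(o)})\ge h'p$ for a constant $h'>0$. Since $\pi_f$ is a mixture of these distributions, its min-entropy is at least the smallest of theirs. Each min-entropy is $4s^2$-sub-Gaussian about its mean (Appendix B.1), so

$$\mathbb E\,\mathrm H_\infty(\pi_f)\ge h'p-2s\sqrt{2\log n!}=(h'-o(1))p.$$

Theorem 3.4 therefore applies. For the squared exponential kernel, $\log T=(4+o(1))\log^2n/\log\log n$.

## 6 Discussion

Similarity between models reduces the cost of learning their weights from exponential to quasi-polynomial for the squared exponential kernel. Under our assumptions, a polynomial cost requires interactions above some fixed order to vanish. Neither a better exploration rule nor a more expressive sampler changes this conclusion.

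The results have limits. They do not constrain methods that exploit a closed form for the likelihood, such as sufficient statistics in linear regression. The entropy condition excludes very sparse priors and posteriors concentrated on a few models. The rates are asymptotic, and the constant in Proposition 3.2 decays exponentially in $\zeta$. We have not determined the leading constants in Theorem 3.4(b) and (c).

## A Analysis of the well-predicted models

Let $a_j=\mathbb P[D=j]$. In the Hilbert space $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^p)^{\otimes j}$, define

$$\Phi(m)=s\bigoplus_{j\ge0}\sqrt{a_j}\,(m/\sqrt p)^{\otimes j},\qquad \mathcal L=\bigoplus_{j<k}(\mathbb R^p)^{\otimes j}.$$

Then $\langle\Phi(m),\Phi(m')\rangle=\kappa(m,m')$ and $\operatorname{dist}(\Phi(m),\mathcal L)^2=s^2\tau(k)$.

For $0<b<1$, let $N(b)$ be the maximum, over unit vectors $e$, of the number of models with $(m\cdot e)^2>(1-b)p$. We use two bounds:

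$$N(b)\le2e^{p\,\mathrm H_{\rm bin}(b)}\quad(b\le1/2),\qquad N(b)\le2\cdot2^pe^{-(1-b)p/2}.\tag{2}$$

For the first, two such models with the same sign of $m\cdot e$ satisfy $m\cdot m'>(1-2b)p$. Their Hamming distance is thus below $bp$, and a Hamming ball of that radius has at most $e^{p\mathrm H_{\rm bin}(b)}$ points. The second bound is Hoeffding's inequality.

**Lemma A.1.** *For every nonempty $S\subseteq\mathcal M$ and $\lambda>0$, there are $z\in\mathbb R^p$ and a distribution $\varrho$ on $S$ such that*

$$\max_m\varrho(m)\le\frac{e^{\lambda p}}{|S|},\qquad \mathbb E_{m\sim\varrho}\big((m-z)\cdot u\big)^{2k}\le\frac{2\,k!}{\lambda^k}$$

*for all unit vectors $u$ and integers $k\ge1$.*

*Proof.* The function $G(z)=\sum_{m\in S}e^{-\lambda\|m-z\|^2}$ is positive, continuous and vanishes at infinity. Let $z$ maximize it, and put $\varrho(m)=e^{-\lambda\|m-z\|^2}/G(z)$. The first bound follows from $G(z)\ge G(0)=|S|e^{-\lambda p}$.

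For every $v\in\mathbb R^p$, maximality gives

$$1\ge\frac{G(z+v)}{G(z)}=e^{-\lambda\|v\|^2}\,\mathbb E_\varrho\,e^{2\lambda(m-z)\cdot v}.$$

Taking $v=\pm xu$ and applying Markov's inequality yields $\varrho(|(m-z)\cdot u|\ge x)\le2e^{-\lambda x^2}$. Integrating this tail gives the second bound. ∎

**Lemma A.2.** *Let $b,\varepsilon\in(0,1)$ and $\lambda>0$. Let $V\subset\mathcal H$ be a subspace with*

$$\dim V<\frac{\varepsilon^2}8\,\frac{(\lambda bp)^k}{k!}.\tag{3}$$

*Then the set*

$$S=\big\{m:\operatorname{dist}(\Phi(m),V+\mathcal L)^2<(1-\varepsilon)s^2\tau_b(k)\big\}$$

*has at most $2e^{\lambda p}N(b)$ elements.*

*Proof.* Suppose $|S|>2e^{\lambda p}N(b)$. In particular $S$ is nonempty, so $\tau_b(k)>0$. Take $z$ and $\varrho$ from Lemma A.1, and a unit vector $e$ with $z\in\mathbb Re$. Write

$$m=\sqrt p\,\alpha_me+y_m,\qquad y_m\perp e.$$

The set $S'=\{m\in S:\|y_m\|^2\ge bp\}$ omits at most $N(b)$ points of $S$. Hence $\varrho(S')\ge1/2$.

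Split every tensor factor as $\mathbb Re\oplus e^\perp$. Let $Q$ be the orthogonal projection of $\mathcal H$ onto the components with at least $k$ factors in $e^\perp$. Then $Q\mathcal L=0$ and

$$\langle Q\Phi(m),Q\Phi(m')\rangle=s^2\sum_ja_j\sum_{i=k}^j\binom ji(\alpha_m\alpha_{m'})^{j-i}\Big(\frac{y_m\cdot y_{m'}}p\Big)^i.\tag{4}$$

Since $\alpha_m^2=1-\|y_m\|^2/p$, every $m\in S'$ satisfies

$$\|Q\Phi(m)\|^2=s^2\tau_{\|y_m\|^2/p}(k)\ge s^2\tau_b(k).$$

For $m\in S'$, put $w_m=Q\Phi(m)/\|Q\Phi(m)\|$. Every term of (4) has $i\ge k$. Extracting $k$ powers of the cosine between $y_m$ and $y_{m'}$ and applying Cauchy–Schwarz gives

$$|\langle w_m,w_{m'}\rangle|\le\Big(\frac{|y_m\cdot y_{m'}|}{\|y_m\|\,\|y_{m'}\|}\Big)^k.$$

Define $A=\sum_{m\in S'}\varrho(m)\,w_m\otimes w_m$. For fixed $m'$, the unit vector $u=y_{m'}/\|y_{m'}\|$ is orthogonal to $e$, so $y_m\cdot u=(m-z)\cdot u$. Lemma A.1 therefore gives

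$$\|A\|_{\rm F}^2=\sum_{m,m'\in S'}\varrho(m)\varrho(m')\langle w_m,w_{m'}\rangle^2\le\frac{2\,k!}{(\lambda bp)^k}.$$

Let $P$ be the orthogonal projection onto $QV$. Because $Q$ is a contraction that annihilates $\mathcal L$,

$$\operatorname{dist}(Q\Phi(m),QV)\le\operatorname{dist}(\Phi(m),V+\mathcal L).$$

Thus $\|Pw_m\|^2>\varepsilon$ for $m\in S'$, and

$$\frac{\varepsilon^2}4\le(\operatorname{tr}PA)^2\le\dim V\cdot\|A\|_{\rm F}^2\le\dim V\cdot\frac{2\,k!}{(\lambda bp)^k}.$$

This contradicts (3). ∎

## B Theoretical analysis of adaptive methods

We use two standard facts [18]. An $a$-Lipschitz function of a standard Gaussian vector is $a^2$-sub-Gaussian about its mean. The expected maximum of $n$ centred $a^2$-sub-Gaussian variables is at most $a\sqrt{2\log n}$.

### B.1 Gaussian process model

Write $f(m)=\langle W,\Phi(m)\rangle$, where $W$ is a standard Gaussian vector in the finite-dimensional span of $\mathcal L$ and the $\Phi(m)$. A linear query has exact answer $\langle W,v\rangle$ for some $v$ in this space.

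Let the history $\mathfrak H$ contain the method's random seed, the noise variables, the projection of $W$ onto $\mathcal L$, and the exact answers to all queries. The output $q$ is determined by $\mathfrak H$. Let $V$ be the span of the query vectors, so that $\dim V\le t$.

Each query vector is determined by the preceding history. By induction on the queries, conditionally on $\mathfrak H$ the component of $W$ in $V+\mathcal L$ is known and its orthogonal component is standard Gaussian. Hence, conditionally,

$$f=\mu+g,\qquad \operatorname{Cov}(g(m),g(m'))=\langle\psi(m),\psi(m')\rangle.$$

Here $\mu$ is known, $g$ is a centred GP, and $\psi(m)$ is the component of $\Phi(m)$ orthogonal to $V+\mathcal L$. In particular, $\|\psi(m)\|^2\le s^2\tau(k)$.

Define

$$\Delta=\mathbb E[F(f)\mid\mathfrak H]-F(\mu),\qquad J=\mathbb E[\mathrm H_\infty(\pi_f)\mid\mathfrak H].$$

Jensen's inequality gives

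$$0\le\Delta\le\tfrac12\max_m\operatorname{Var}(g(m)\mid\mathfrak H).\tag{5}$$

Since $D_{\rm KL}(q\|\pi_f)=D_{\rm KL}(q\|\pi_\mu)-\sum_mq(m)g(m)+F(f)-F(\mu)$, we also have

$$\mathbb E[D_{\rm KL}(q\|\pi_f)\mid\mathfrak H]=D_{\rm KL}(q\|\pi_\mu)+\Delta\ge\Delta.\tag{6}$$

Finally, $\mathrm H_\infty(\pi_f)=F(f)-\max_m(f(m)+\log\pi_0(m))$ is $2s$-Lipschitz in $W$. It is therefore $4s^2$-sub-Gaussian about its mean. By conditional Jensen, so is $J$.

### B.2 From predictive variance to approximation error

**Lemma B.1.** *Let $b,\varepsilon\in(0,1)$ and $\lambda>0$, and suppose $t+1$ is less than the right-hand side of (3). Let $K$ satisfy $2e^{\lambda p}N(b)\le K<2^p$. Then, almost surely,*

$$\Delta\ge\frac{(1-\varepsilon)s^2\tau_b(k)}2\cdot\frac{J-\Delta-\log(2K)}{p\log2-\log K}.\tag{7}$$

*Proof.* Condition on $\mathfrak H$ throughout. For $r\in[0,1]$, put

$$\Lambda(r)=\mathbb EF(\mu+rg),\qquad q_r=\pi_{\mu+rg},\qquad\bar\psi_r=\sum_mq_r(m)\psi(m).$$

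Gaussian integration by parts gives

$$\Lambda'(r)=\mathbb E\sum_mq_r(m)g(m)=r\,\mathbb E\sum_mq_r(m)\|\psi(m)-\bar\psi_r\|^2.\tag{8}$$

So $\Lambda$ is nondecreasing, and $\Lambda(1)-\Lambda(0)=\Delta$.

We first bound the entropy of $q_r$. Let $g'$ be an independent copy of $g$. Then $f'=\mu+rg+\sqrt{1-r^2}\,g'$ has the conditional law of $f$. Since $q_r$ is independent of $g'$,

$$\mathbb E\,D_{\rm KL}(q_r\|\pi_{f'})=\Lambda(1)-\Lambda(r)\le\Delta.$$

Any two distributions satisfy $D_{\rm KL}(q\|\pi)\ge\mathrm H_\infty(\pi)-\mathrm H(q)$. Therefore

$$\mathbb E\,\mathrm H(q_r)\ge J-\Delta.\tag{9}$$

Next fix a realization of $g$. The space $V'=V+\mathbb R\bar\psi_r$ has dimension at most $t+1$, and

$$\|\psi(m)-\bar\psi_r\|\ge\operatorname{dist}(\Phi(m),V'+\mathcal L).$$

By Lemma A.2, the squared distance is at least $(1-\varepsilon)s^2\tau_b(k)$ outside a set $S$ with $|S|\le K$. That lemma is deterministic, so $V'$ and $S$ may depend on $g$. Splitting the entropy according to membership of $S$,

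$$\mathrm H(q_r)\le\log2+q_r(S)\log K+q_r(S^c)\,p\log2.$$

Equivalently,

$$q_r(S^c)\ge\frac{\mathrm H(q_r)-\log(2K)}{p\log2-\log K}.$$

Restrict the sum in (8) to $S^c$, apply this bound and (9), and integrate over $r\in[0,1]$. This gives (7). ∎

### B.3 Proof of Theorem 3.1

Take $\varepsilon=1/2$, $\lambda=h/8$ and $K=4e^{hp/4}$. By (2), $K\ge2e^{\lambda p}N(b)$. Since $hp\ge17$, we have $\log(2K)\le3hp/8$. Necessarily $h\le\log2$, so $K<2^p$. Also

$$t+1\le2\Big(\frac{hbp}{1000k}\Big)^k\le\frac2{125}\frac{(\lambda bp)^k}{k!}<\frac1{32}\frac{(\lambda bp)^k}{k!}.$$

Lemma B.1 therefore applies.

Suppose $J\ge3hp/4$. If $\Delta\le hp/8$, the last fraction in (7) has numerator at least $hp/4$ and denominator at most $p$, so $\Delta\ge hs^2\tau_b(k)/16$. Otherwise $\Delta>hp/8$. In both cases $\Delta\ge L$.

Inequality (7) is affine in $(\Delta,J)$ with deterministic coefficients, so it also holds for their expectations. Since $\mathbb EJ\ge hp$, the same argument gives $\mathbb E\Delta\ge L$. With (6), this proves the KL bound.

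For (1), the sub-Gaussian bound on $J$ gives

$$\mathbb P[J<3hp/4]\le\exp\big(-h^2p^2/(128s^2)\big).$$

Condition on a history with $J\ge3hp/4$, so that $\Delta\ge L$. Put $v=s^2\tau(k)$ and $E=\{m:g(m)>L/2\}$. The history fixes $q$, and each $g(m)$ has variance at most $v$. Hence

$$\mathbb E[q(E)\mid\mathfrak H]\le e^{-L^2/(8v)}.$$

The variable $F(\mu+g)$ is $\sqrt v$-Lipschitz in the unobserved Gaussian vector. So $F(f)-F(\mu)\ge3L/4$, except with conditional probability at most $e^{-L^2/(32v)}$. When this inequality holds,

$$\pi_f(E^c)\le e^{L/2+F(\mu)-F(f)}\le e^{-L/4}\le e^{-L^2/(32v)},$$

where the last step uses $L\le v$. Since $1-\mathrm{TV}(q,\pi_f)\le q(E)+\pi_f(E^c)$, adding these contributions proves (1). ∎

### B.4 Proof of Proposition 3.2

Work on the support of $\pi_0$. Put $U=f+\log\pi_0$, and let $q$ be the distribution proportional to $e^{2U}$. The Gibbs variational principle gives

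$$\log\sum_me^{U(m)}\ge\mathbb E_qU+\mathrm H(q),\qquad 2\max U\le\log\sum_me^{2U(m)}=2\,\mathbb E_qU+\mathrm H(q).$$

Hence $\mathrm H_\infty(\pi_f)=\log\sum_me^{U(m)}-\max U\ge\mathrm H(q)/2$.

Let $m^i$ be $m$ with a free coordinate $i$ flipped. The function $x\mapsto\mathbb Ex^D$ is $\mathbb ED$-Lipschitz on $[-1,1]$. So $C(m,m')=\kappa(m,m')-\kappa(m^i,m')$ satisfies $|C|\le2s^2\mathbb ED/p$. Gaussian integration by parts gives

$$\mathbb E\sum_mq(m)\big(f(m)-f(m^i)\big)=2\,\mathbb E\sum_{m,m'}q(m)q(m')\big(C(m,m)-C(m,m')\big)\le\frac{8s^2\,\mathbb ED}p.$$

Let $x_i=|U(m)-U(m^i)|$, which depends on $m$ only through the other coordinates $m_{-i}$. Under $q$, the conditional mean of $U(m)-U(m^i)$ given $m_{-i}$ is $x_i\tanh x_i\ge x_i-1$. Therefore

$$\mathbb E\,\mathbb E_qx_i\le1+B+8s^2\,\mathbb ED/p.$$

Given $m_{-i}$, the less likely value of $m_i$ has probability $1/(1+e^{2x_i})\ge e^{-2x_i}/2$. Binary entropy is at least the smaller of the two probabilities. By the chain rule, and because conditioning reduces entropy,

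$$\mathrm H(q)\ge\sum_{i\text{ free}}\mathrm H(m_i\mid m_{-i})\ge\frac12\sum_{i\text{ free}}\mathbb E_qe^{-2x_i}.$$

Taking expectations and applying Jensen's inequality completes the proof. ∎

## C Convergence guarantees and rates

### C.1 Proof of Proposition 3.3

Add independent Gaussian noise so that each observation has noise variance $\omega^2$. Let $\sigma_i^2(m)$ be the predictive variance after $i$ observations, and let the $i$th query $m_i$ maximize $\sigma_{i-1}^2$. The calculations (5) and (6) hold for any Gaussian posterior. They show that $\pi_\mu$ has expected error at most $\frac12\max_m\sigma_t^2(m)$.

Let $\mathbf K$ be the kernel matrix of the design. Predictive variances decrease with $i$ and are at most $s^2$. Using $\log(1+x)\ge x/(1+x)$,

$$t\max_m\sigma_t^2(m)\le\sum_{i=1}^t\sigma_{i-1}^2(m_i)\le(\omega^2+s^2)\sum_{i=1}^t\log\Big(1+\frac{\sigma_{i-1}^2(m_i)}{\omega^2}\Big).$$

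By successive Schur complements, the last sum equals $\log\det(I+\mathbf K/\omega^2)$.

Split $\mathbf K$ into the contributions from $D<k$ and $D\ge k$. The first comes from polynomials of degree below $k$, so it has rank at most $n_k$ and trace at most $ts^2$. The second has trace $ts^2\tau(k)$. For positive semidefinite matrices, $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Together with concavity of the logarithm, this gives

$$\log\det(I+\mathbf K/\omega^2)\le n_k\log(1+u)+ts^2\tau(k)/\omega^2.$$

Substitution proves the proposition. ∎

### C.2 Tails of the radial kernels

If $D\mid\gamma\sim\mathrm{Poisson}(\gamma)$, then $\mathrm{Bin}(D,b)\mid\gamma\sim\mathrm{Poisson}(b\gamma)$. The squared exponential tail follows from

$$e^{-x}x^k/k!\le\mathbb P[\mathrm{Poisson}(x)\ge k]\le x^k/k!.$$

For the rational quadratic kernel the mixture is negative binomial, with tail $e^{-\Theta(k)}$.

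For the Matérn kernel, $\tau_b(k)=\mathbb P[G_\nu\le b\nu/(l^2G_k)]$ with independent gamma variables. We have

$$\frac{e^{-x}x^\nu}{\Gamma(\nu+1)}\le\mathbb P[G_\nu\le x]\le\frac{x^\nu}{\Gamma(\nu+1)}.$$

The upper bound follows from $\mathbb EG_k^{-\nu}=\Gamma(k-\nu)/\Gamma(k)=O(k^{-\nu})$. The lower bound follows by restricting to $G_k\le2k$, an event of probability at least $1/2$.

### C.3 Proof of Theorem 3.4

Take $\omega^2=s^2+\sigma^2$ in Proposition 3.3, and note that $n_k\le(p+1)^k$. For every fixed $A$ there is a constant $C_A$ such that, for large $p$,

$$t\ge(p+1)^{k+C_A}\quad\Longrightarrow\quad\mathcal R(t)\le\zeta p\,\tau(k)+p^{-A}.\tag{10}$$

By Pinsker's and Jensen's inequalities, expected KL error at most $1/2$ implies expected total variation at most $1/2$. In Theorem 3.1, $b$ and $c$ are now constants, and the first term of (1) is $e^{-\Omega(p)}$.

*(a)* Fix $\delta\in(0,\alpha)$ and let $k=\lceil(\alpha+\delta)\log p/\log\log p\rceil$. For large $p$ we have $t\le(cp/k)^k$. Since $k\log k=(\alpha+\delta+o(1))\log p$, both $L$ and $s^2\tau(k)$ equal $p^{1-\alpha-\delta+o(1)}$. Theorem 3.1 gives both lower bounds on letting $\delta\downarrow0$. For the upper bound, apply (10) with $k=\lceil(\alpha-\delta)\log p/\log\log p\rceil$ and $A=\alpha$, and again let $\delta\downarrow0$.

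*(b)* Take $k=\lceil\delta\log p\rceil$, with $\delta>0$ small enough that $\tau_b(k)\ge p^{-1/4}$ for large $p$. Then $L=\Omega(p^{3/4})$ and $s^2\tau(k)\le\zeta p$, so (1) tends to zero. Hence $\log T\ge k\log(cp/k)=\Omega(\log^2p)$. The upper bound is (10) with $k$ a large multiple of $\log p$.

*(c)* Take $k=\lceil\delta p^{1/\nu}\rceil$. For large $p$, both $L$ and $s^2\tau(k)$ are of order $\delta^{-\nu}$, with constants independent of $\delta$. A small fixed $\delta$ thus makes (1) less than $1/2$. Since $\nu>1$, we obtain $\log T\ge k\log(cp/k)=\Omega(p^{1/\nu}\log p)$. The upper bound is (10) with $k$ a large multiple of $p^{1/\nu}$.

*(d)* For polynomial $t$, choose a fixed $k$ with $t\le(cp/k)^k$ for large $p$. If $D$ is unbounded, then $\tau_b(k)>0$. So $L=\Omega(p)$ and (1) is $e^{-\Omega(p)}$.

If the largest value of $D$ is $k_0$, the same argument with $k=k_0$ gives $T=\Omega(p^{k_0})$. In this case $f$ lies in the space of multilinear polynomials of degree at most $k_0$. That space has dimension $O(p^{k_0})$, and this many suitably chosen exact evaluations determine $f$. ∎

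### C.4 Proof of Theorem 3.5

For the upper bound, take $\omega^2=s^2\sqrt{t/n_k}$ in Proposition 3.3. Since $n_k=O(p^{k-1})$, we have $u=\omega^2/s^2\to\infty$, and $\omega\ge\sigma$ for large $p$. Thus $\mathcal R(t)\le(\frac12+o(1))s^2\tau(k)$.

For the lower bound, fix $\varepsilon\in(0,1)$ and take

$$b=1-\varepsilon,\qquad\lambda=\varepsilon/4,\qquad K=4\cdot2^pe^{-\varepsilon p/4}.$$

By (2) and $t=o(p^k)$, Lemma B.1 applies for large $p$. Jensen's inequality gives $\mathbb EF(f)\ge0$, so

$$\mathbb EJ\ge p\log2-\mathbb E\max_mf(m)\ge p\log2-s\sqrt{2p\log2}=p\log2-o(p).$$

By (5), $\mathbb E\Delta\le s^2/2=o(p)$. After taking expectations in (7), the last fraction has numerator at least $\varepsilon p/4-o(p)$ and denominator $\varepsilon p/4-\log4$. Since $\tau_{1-\varepsilon}(k)\ge(1-\varepsilon)^k\tau(k)$, equation (6) yields

$$\mathcal R(t)\ge\big(\tfrac12-o(1)\big)(1-\varepsilon)^{k+1}s^2\tau(k).$$

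Letting $\varepsilon\downarrow0$ completes the proof. ∎
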